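\documentclass[a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newcommand{\fq}{{\mathbb F}_q}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_q}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cC}{{\mathcal C}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Projective Geometry Coded Caching\\ via Singer Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Krishnan's theorem on coded caching from projective geometry, with its exact parameters, over every finite field. The scheme needs a bijection that sends each $t$-dimensional subspace of an $(m+t)$-dimensional space over $\fq$ to a complement. Earlier proofs obtain it by enumerating subspaces and applying the perfect matching theorem for regular bipartite graphs. We write the bijection down: arrange the subspaces in cycles under multiplication by a primitive element, reflect each cycle, and take orthogonal spaces. A suitable reflection exists because $(q^t-1)(q^m-1)<q^{m+t}-1$. No matching theorem and no count of complements is needed.
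\end{abstract}

\section{Introduction}
In the coded caching problem of Maddah-Ali and Niesen \cite{MaN}, a server holding $N$ files broadcasts to $K$ users, each of which has stored a fraction $\frac MN$ of every file in advance. Broadcasting sums of subfiles serves several users at once and so lowers the rate $R$. The price is the subpacketization $F$, the number of pieces into which a file is cut. In \cite{MaN} it is exponential in $K$ for fixed $0<\frac MN<1$.

Krishnan \cite[Theorem 3]{Kri} constructed a scheme with subexponential subpacketization and large caches from the subspaces of $\fq^k$. For every prime power $q$ and positive integers with $m+t\le k$, it has
\begin{equation}
\label{params}
\begin{aligned}
K&=\gb{k}{t}, & F&=\gb{k}{m+t},\\
1-\frac MN&=\frac{\gb{m+t}{t}}{\gb{k}{t}}, \quad& R&=\frac{\gb{m+t}{t}}{\gb{k-m}{t}}.
\end{aligned}
\end{equation}
The one difficult step is to pair the $t$-dimensional subspaces of an $(m+t)$-dimensional space bijectively with complements. Over the real numbers the orthogonal complement would do, but over $\fq$ a subspace can meet its orthogonal space nontrivially.

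Table \ref{tab} shows how this step has been handled. In \cite{Kri}, subspaces are counted by their intersection dimension to show that the bipartite graph of complementary pairs is regular, and a perfect matching is then taken. Song, Cai and Shi \cite[Theorem 3]{SCS} gave a shorter proof, the simplest we know of, using placement delivery arrays. They count the $q^{mt}$ complements of a subspace and apply the same matching theorem. The extended version \cite{CKSB} of \cite{Kri} dispenses with line graphs and retains the matching subspaces. The existence of the pairing was known before its use in caching. Braun, Etzion and Vardy \cite[Theorem 2]{BEV} also prove it by the matching theorem; see also Clark \cite{Cla}.

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|}
\hline
Proof & What is counted & Source of the pairing\\
\hline
\cite{Kri} & Subspaces, by dimension & Perfect matching\\
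 & of intersection & theorem\\
\hline
\cite{SCS} & Complements of & Perfect matching\\
 & a subspace & theorem\\
\hline
This work & Pairs of nonzero vectors & Formula (\ref{phi})\\
\hline
\end{tabular}
\caption{Pairing subspaces with complements}
\label{tab}
\end{table}

Our contribution is to replace the matching argument by a formula. It uses only a primitive element of ${\mathbb F}_{q^{m+t}}$ and the basic properties of orthogonal spaces. Section \ref{model} recalls the model. Section \ref{scheme} gives the formula (Lemma \ref{pairing}) and proves the whole of \cite[Theorem 3]{Kri}, including its assertion about line graphs (Theorem \ref{main}). Section \ref{analysis} recovers the two asymptotic regimes of \cite{Kri}, and Section \ref{conclusion} concludes. The lower bound on the rate in \cite{Kri} is a separate result, which we do not treat.

The placement, and the idea of indexing transmissions by complements, are Krishnan's. The tools in Lemma \ref{pairing} are familiar from cyclic subspace codes, where multiplication by a primitive element is called a \emph{Singer cycle}. There, intersections of subspaces are controlled through quotients of their elements \cite{KoK}, and the orthogonal spaces of an orbit are known to form an orbit \cite{GMT}. Etzion \cite{Etz} likewise works one orbit at a time on the $q$-analogue of the middle levels problem. We have not seen these tools used to pair subspaces with complements.

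\textit{Notations and Terminology:} An $a$-subspace is an $\fq$-subspace of dimension $a$. The \emph{line graph} $\cL$ of a graph $B$ has the edges of $B$ as its vertices, two being adjacent when they share an endpoint. The graph $\overline{\cL^2}$ joins two vertices of $\cL$ when their distance in $\cL$ exceeds two. An \emph{induced matching} of $B$ is a set of edges, no two of which share an endpoint or are joined by an edge. Thus the induced matchings of $B$ are exactly the cliques of $\overline{\cL^2}$.

\section{Bipartite Graphs, Line Graphs and Caching following \cite{YTCC,Kri}}
\label{model}
Each file $W_i$, $1\le i\le N$, consists of $F$ subfiles $W_{i,X}$ with values in a finite abelian group. The caches are described by a bipartite graph $B$ between the users $V$ and the subfile indices $X$. User $V$ stores $W_{i,X}$ for all $i$ exactly when $(V,X)$ is \emph{not} an edge. After the caches are filled, each user $V$ demands a file $W_{\delta(V)}$. The server then broadcasts group elements from which every user must recover its demand. The rate is the number of elements sent, divided by $F$.

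For an induced matching $\cC$ of $B$, the server can send
\begin{equation}
\label{send}
\sum_{(V,X)\in\cC}W_{\delta(V),X}.
\end{equation}
Each user appearing in $\cC$ has stored all the summands but its own, and finds that one by subtraction. Hence a partition of the edges into induced matchings satisfies all demands, with one transmission per part \cite{YTCC}.

The result of \cite{Kri} is phrased using the following notion.

\begin{definition}[\cite{Kri}]
\label{def}
A graph $\cL$ is a \emph{$(c,d)$-caching line graph} if the following hold.
\begin{itemize}
\item[(i)] Its vertices are partitioned into cliques of equal size, the \emph{user-cliques}, and no vertex has two neighbours in a user-clique other than its own.
\item[(ii)] Each vertex forms a clique with its neighbours outside its user-clique. These \emph{subfile-cliques} have size $c$ and partition the vertices.
\item[(iii)] The vertices can be partitioned into cliques of $\overline{\cL^2}$ of size $d$.
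\end{itemize}
\end{definition}

Suppose that all users of $B$ have the same degree and all subfile indices have degree $c$. Then the line graph of $B$ satisfies (i) and (ii): the edges at a user form a user-clique, and the edges at a subfile index form a subfile-clique. Condition (iii) asks for a partition of the edges of $B$ into induced matchings of size $d$.

\section{The Projective Geometry Scheme based on Singer Cycles}
\label{scheme}
For $0\le b\le a$, the number of $b$-subspaces of an $a$-dimensional space is the Gaussian binomial coefficient
\begin{equation}
\label{gauss}
\gb{a}{b}=\gb{a}{a-b}=\prod_{i=1}^{b}\frac{q^{a-b+i}-1}{q^i-1}.
\end{equation}

\subsection{Pairing Subspaces with Complements}

\begin{lemma}
\label{pairing}
Let $m,t\ge0$, and let $X$ be an $\fq$-space of dimension $m+t\ge1$. There is a bijection $\phi_X$ from the $t$-subspaces of $X$ to the $m$-subspaces of $X$ such that $V\oplus\phi_X(V)=X$ for all $V$.
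\end{lemma}

\begin{IEEEproof}
Identify $X$ with the field ${\mathbb F}_{q^{m+t}}$. Fix a primitive element $\omega$ and a nonzero $\fq$-linear map $\lambda:X\to\fq$, and put
\[
V^\perp=\{x\in X:\lambda(xv)=0\text{ for all }v\in V\}.
\]
The form $\lambda(xy)$ is nondegenerate, since $xX=X$ for $x\neq0$. So $V\mapsto V^\perp$ is a bijection from $t$-subspaces to $m$-subspaces. By its definition, $(\omega^jV)^\perp=\omega^{-j}V^\perp$.

Multiplication by $\omega$ permutes the $t$-subspaces. Write a cycle of this permutation as $V_i=\omega^iV_0$, with $i$ taken modulo the length of the cycle. The number of quotients $v/w$ with $0\ne v\in V_0$ and $0\ne w\in V_0^\perp$ is at most
\[
(q^t-1)(q^m-1)<q^{m+t}-1.
\]
So some $\omega^s$ is not such a quotient, which means that $V_0\cap\omega^sV_0^\perp=\{0\}$. On this cycle define
\begin{equation}
\label{phi}
\phi_X(V_i)=(V_{-s-i})^\perp,
\end{equation}
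and treat every cycle in the same way.

The reflection $i\mapsto -s-i$ permutes the cycle. Thus $\phi_X$ is a permutation of the $t$-subspaces followed by $\perp$, and is a bijection. Finally,
\[
V_i\cap\phi_X(V_i)=\omega^i\left(V_0\cap\omega^sV_0^\perp\right)=\{0\},
\]
and the two dimensions add up to $m+t$.
\end{IEEEproof}

\begin{example}
For $t=1$ there is a single cycle. Choose $\lambda$ with $\lambda(1)\ne0$, and take $V_0=\fq$ and $s=0$. Then $\phi_X$ sends the span of $v$ to the hyperplane $v\cdot\ker\lambda$.
\end{example}

\begin{example}
Let $q=m=t=2$ and $\omega^4=\omega+1$, and let $\lambda$ be the trace. Describe a subspace by the exponents of its nonzero elements. The $35$ subspaces of dimension two form three cycles, through $\{0,5,10\}$, $\{0,1,4\}$ and $\{0,2,8\}$. Each of these three equals its own orthogonal space, so $\perp$ alone fails. Here $s$ must avoid the differences of the exponents modulo $15$, and we may take $s=1,2,1$ respectively. On each cycle, (\ref{phi}) becomes $\phi_X(V)=\omega^sV$.
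\end{example}

\begin{remark}
As in \cite{Kri}, for $m,t\ge1$ the pairing can be computed in time polynomial in $c=\gb{m+t}{t}$. Indeed $|X|\le q^{2mt}\le c^2$, so exhaustive search suffices to find the field, the cycles and the shifts $s$.
\end{remark}

\subsection{Placement and Delivery}
Let the users be the $t$-subspaces $V$ of $\fq^k$, and let the subfile indices be the $(m+t)$-subspaces $X$ of $\fq^k$. Let $B$ have the edge $(V,X)$ exactly when $V\subseteq X$.

\begin{theorem}[{\cite[Theorem 3]{Kri}}]
\label{main}
Let $q$ be a prime power and let $k,m,t$ be nonnegative integers with $1\le m+t\le k$. Put
\[
c=\gb{m+t}{t},\qquad d=\gb{k-m}{t}.
\]
Then the line graph of $B$ is a $(c,d)$-caching line graph, and it yields a coded caching scheme with the parameters (\ref{params}).
\end{theorem}

\begin{IEEEproof}
Fix a bijection $\phi_X$ as in Lemma \ref{pairing} for each subfile index $X$, and colour the edge $(V,X)$ with the $m$-subspace $\phi_X(V)$. A colour $T$ appears exactly once at each $X\supseteq T$, and nowhere else. These $X$ correspond to the $t$-subspaces of $\fq^k/T$, so each colour class has $d$ edges.

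Suppose that $(V,X)$ and $(V',X')$ both have colour $T$, and that $V'\subseteq X$. Then $X'=V'\oplus T\subseteq X$, so $X'=X$. Since $\phi_X$ is injective, $V'=V$ as well. Hence two distinct edges of one colour satisfy $V'\not\subseteq X$ and, by symmetry, $V\not\subseteq X'$. Each colour class is therefore an induced matching.

The values of $K$ and $F$ are immediate. Every subfile index has degree $c$, and every user $V$ has the same degree $D$, the number of $m$-subspaces of $\fq^k/V$. So Definition \ref{def} is satisfied. The graph has $KD=Fc$ edges, which gives $1-\frac MN=\frac DF=\frac cK$. Sending (\ref{send}) for each of the $Fc/d$ colour classes gives $R=\frac cd$.
\end{IEEEproof}

\section{Asymptotics of the Scheme}
\label{analysis}
Fix $q$ and $t\ge1$, let $k$ grow, and write $r=k-m-t\ge 0$. Each factor in (\ref{gauss}) lies between $q^{a-b}$ and $q^{a-b+1}$. Therefore
\[
\frac{K}{q^{t(m+r)}},\ \frac{c}{q^{tm}},\ \frac{d}{q^{tr}}\in[1,q^t],
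\]
and $F=\gb{k}{r}\le q^{r(m+t+1)}$. In particular,
\begin{equation}
\label{frac}
q^{-t(r+1)}\le 1-\frac MN\le q^{-t(r-1)}.
\end{equation}
Both regimes of \cite{Kri} follow.

\textit{Constant $k-m$:} Here $r$ is constant, so (\ref{frac}) bounds the uncached fraction below by a positive constant. Since $\frac RK=\frac1d\left(1-\frac MN\right)$, we have
\[
Kq^{-2t(r+1)}\le R\le Kq^{-t(2r-1)},
\]
and $R=\Theta(K)$. Once $m\ge rt$ we have $r(m+t+1)\le(m+r)(r+1)$. Then $F\le K^{(r+1)/t}$, which is polynomial in $K$.

\textit{Constant $k-2m$:} Here $m-r$ is constant, and the rate is bounded by a constant:
\[
R\le q^{t(m-r+1)}=q^{(2m+t-k+1)t}.
\]
Moreover $K=\Theta(q^{2tr})$ and $\log_qF=O(r^2)$. With (\ref{frac}), this gives
\[
1-\frac MN=\Theta\left(\frac1{\sqrt K}\right),\qquad F=q^{O((\log_qK)^2)}.
\]

\begin{remark}
If only these last orders of growth are wanted, the scheme of \cite{MaN} with user grouping \cite{SJTLD} is enough. Take $F=\lceil\sqrt K\rceil$, split the users into at most $F$ groups of size at most $F$, and let the $j$th user of each group lack only the $j$th subfile of each file. One sum serves each group, so $R\le1$ and $1-\frac MN=\frac1F$. This uses a different placement and does not prove Theorem \ref{main}.
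\end{remark}

\section{Conclusion}
\label{conclusion}
We have proved Krishnan's theorem on projective geometry coded caching without a matching theorem. Once an $(m+t)$-dimensional space is viewed as a field, a single choice of complement determines complements along a whole Singer orbit, and orthogonality ensures that no complement is used twice. Colouring each edge with its complement then gives the delivery scheme and its exact parameters.

\end{document}
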